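\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\usepackage[authoryear,round]{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{assumption}{\normalfont\scshape Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{\normalfont\scshape Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dstar}[1]{\overset{d^{\ast}}{\rightarrow}_{#1}}

\begin{document}

\begin{center}
{\LARGE\textsc{bootstrapping autoregressive duration\\[4pt] models by coupling}}

\bigskip
Claude. Autonomous unpublished manuscript

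\bigskip
\textsc{Abstract}
\end{center}

{\small
We give a short proof of the fixed-count bootstrap theorem of Cavaliere, Rahbek
and Vilandt (2026) for autoregressive conditional duration (ACD) models, under
the original assumptions and in all three tail regimes. The bootstrap durations
and a stationary copy of the true process are generated from the same uniform
variables. A one-step contraction in a fractional moment shows that the two
samples are close. Since lagged durations enter the likelihood ratio only
through a bounded Lipschitz weight, this single estimate carries the
likelihood, the score and the information over from the copy to the bootstrap
sample. No separate law of large numbers or central limit theorem for the
bootstrap process is needed, and only two moments of the innovations are used.
}

\section{Introduction}

The autoregressive conditional duration (ACD) model of \citet{ER1998} describes
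the times $x_1,x_2,\ldots$ that separate successive events, such as trades in a
financial asset. When events are recorded on an interval $[0,T]$, the sample
has size
\begin{equation}\label{eq:count}
n(T)=\max\{k\geq 0: x_1+\cdots+x_k\leq T\},
\end{equation}
which is a function of the durations. \citet{CMRV2024,CMRV2025,CMRV2026} found
that the growth of $n(T)$, and with it the behavior of the likelihood
estimator, is governed by the tail index $\kappa$ of the durations. For
$\kappa<1$ the normalized count has a random limit and the estimator is
asymptotically mixed normal.

\citet{CRV2026}, henceforth CRV, study the recursive residual bootstrap that
draws exactly $n(T)$ durations. Their main result, Theorem~4.1, says that this
\emph{fixed-count} bootstrap recovers the Gaussian limit of the estimator if
$\kappa\geq1$, that it converges to a Gaussian law with random scale if
$\kappa<1$, and that the bootstrap $t$-statistic is asymptotically standard
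normal in every case. Their proof, the only one known to us, develops a limit
theory for the bootstrap process in a sequence of nine lemmas. Its core is a
law of large numbers, obtained from a stationary version of the bootstrap
process by a four-term decomposition, covariance bounds and a truncation
argument. A uniform law of large numbers, a martingale central limit theorem
for arrays and a limit for the information are then derived from it.

This paper proves the same theorem without that limit theory. We run the
bootstrap recursion next to an exact stationary copy of the \emph{true}
process, driving both by the same uniform variables. The difference between
the two obeys a linear recursion, which contracts in a fractional moment
whether or not the mean duration is finite. The bootstrap likelihood, score
and information are therefore close to those of the copy, to which the
classical limit theorems for stationary sequences apply as they stand.

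The tools have a long history. Comparing a bootstrap sample with a true one
through a quantile coupling goes back to \citet{BF1981}, and the method was
taken to linear dynamic models by \citet{Freedman1984} and \citet{KF1992}. The
closest precedent for our approach is \citet{LKN2015}, who use coupling to
justify a residual bootstrap for a GARCH(1,1) specification test. The use of
a small moment under strict stationarity is familiar from \citet{Nelson1990}
and \citet{BHK2003}, and the boundedness of the derivatives of the log
conditional mean is a standard device in ARCH likelihood theory; see, e.g.,
\citet{KR2005}. CRV also use a fractional-moment contraction, in one part of
the proof of their Lemma~B.9, to compare two recursions with different
parameters and the same bootstrap innovations. Our contribution is to change
parameter, innovations and initial value in one step, and to observe that the
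resulting bound is all that the theorem requires of the bootstrap process.

Section~\ref{sec:model} sets out the model and Section~\ref{sec:boot} the
algorithm. Section~\ref{sec:theory} states the theorem and discusses its
proof, and Section~\ref{sec:concl} closes the paper. All proofs are in the
Appendix.

\medskip
\noindent\textsc{Notation}. The symbols $\Prob^{\ast}$ and $\E^{\ast}$ refer to
the bootstrap randomness, with the data held fixed. The conditional law of a
bootstrap statistic is a random element of the space of probability measures,
endowed with the weak topology. Its convergence almost surely, in probability
and in distribution is written $\dstar{a.s.}$, $\dstar{p}$ and $\dstar{d}$; see
\citet{CG2020}. We use $\|\cdot\|$ for the Euclidean norm of a vector or
matrix, and $C$ for finite constants that depend only on the model and the
parameter space.

\section{Model and non-bootstrap asymptotics}\label{sec:model}

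Let $\{\eps_i\}_{i\in\mathbb{Z}}$ be i.i.d.\ standard exponential, with
distribution function $F$. The durations satisfy
\begin{equation}\label{eq:model}
x_i=\psi_i(\theta_0)\eps_i,\qquad
\psi_i(\theta)=\omega+\alpha x_{i-1}=v_i'\theta,
\end{equation}
where $\theta=(\omega,\alpha)'$, $\theta_0=(\omega_0,\alpha_0)'$ and
$v_i=(1,x_{i-1})'$. The conditions are those of CRV.

\begin{assumption}\label{ass}
(i) $\E[\log(\alpha_0\eps_i)]<0$. (ii) $\theta_0$ lies in the interior of a
compact set $\Theta\subset(0,\infty)^2$.
\end{assumption}

The function $p\mapsto\E[(\alpha_0\eps_i)^p]$ equals one at $p=0$ and has a
negative right derivative there. We may thus fix $s\in(0,1)$ with
\begin{equation}\label{eq:rho}
\rho:=\E[(\alpha_0\eps_i)^s]<1 .
\end{equation}
The data come from the stationary solution of \eqref{eq:model},
\begin{equation}\label{eq:series}
x_i=\frac{\omega_0}{\alpha_0}\sum_{j=0}^{\infty}\prod_{k=0}^{j}(\alpha_0\eps_{i-k}).
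\end{equation}
Subadditivity of $t\mapsto t^s$ gives
$\E[x_i^s]\leq(\omega_0/\alpha_0)^s\rho/(1-\rho)<\infty$. As a function of an
i.i.d.\ sequence, $\{(\eps_i,x_{i-1})\}$ is stationary and ergodic.

For $n\geq1$, let $\hat\theta_n=(\hat\omega_n,\hat\alpha_n)'$ be a measurable
maximizer over $\Theta$ of
\[
\mathcal{L}_n(\theta)=-\sum_{i=1}^n\Big(\log\psi_i(\theta)+\frac{x_i}{\psi_i(\theta)}\Big).
\]
With $\mathcal{I}_n=-\nabla^2\mathcal{L}_n$ and $\iota_2=(0,1)'$, put
\[
\tau_n=\frac{\hat\alpha_n-\alpha_0}
{(\iota_2'\mathcal{I}_n(\hat\theta_n)^{-1}\iota_2)^{1/2}},\qquad
\Omega=\E\Big[\frac{v_iv_i'}{\psi_i(\theta_0)^2}\Big].
\]
The matrix $\Omega$ is finite because $v_i/\psi_i(\theta_0)$ is bounded, and
positive definite because $x_{i-1}$ is not a.s.\ constant. Statistics may be
given arbitrary values when $n(T)=0$ or when an information matrix is not
positive definite.

The tail index $\kappa$ is the positive root of
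$\E[(\alpha_0\eps_i)^\kappa]=1$. Let $g_\kappa(T)$ equal $T$, $T/\log T$ or
$T^\kappa$ according as $\kappa>1$, $\kappa=1$ or $\kappa<1$. The count
\eqref{eq:count} is finite a.s., since $x_i\geq\omega_0\eps_i$, and it tends
to infinity, since $n(T)\geq k$ once $T\geq x_1+\cdots+x_k$. Its rate of
growth is known from \citet{CMRV2024,CMRV2026}: under Assumption~\ref{ass},
as $T\to\infty$,
\begin{equation}\label{eq:countlimit}
\frac{n(T)}{g_\kappa(T)}\ \longrightarrow\
\begin{cases}
1/\mu_0 & \text{almost surely, if }\kappa>1,\\
1/c_0 & \text{in probability, if }\kappa=1,\\
\lambda_\kappa & \text{in distribution, if }0<\kappa<1.
\end{cases}
\end{equation}
Here $\mu_0=\omega_0/(1-\alpha_0)$, $c_0=\omega_0/\E[\eps_i\log\eps_i]$, and
$\lambda_\kappa^{-1/\kappa}$ is a strictly positive $\kappa$-stable variable.
These limits concern the original data only. They identify the scales that
appear in the theorem, and CRV take them as given in the same way.

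\section{Bootstrap algorithm}\label{sec:boot}

Given $x_0,\ldots,x_n$, form the residuals and rescale them to have mean one:
\[
\hat\eps_i=\frac{x_i}{\psi_i(\hat\theta_n)},\qquad
\tilde\eps_i=\frac{\hat\eps_i}{n^{-1}\sum_{j=1}^n\hat\eps_j},\qquad i=1,\ldots,n.
\]
Let $\hat F_n$ be the empirical distribution function of the $\tilde\eps_i$.
Draw $\eps_1^{\ast},\ldots,\eps_n^{\ast}$ independently from $\hat F_n$, so
that $\E^{\ast}[\eps_i^{\ast}]=1$, and generate
\begin{equation}\label{eq:boot}
x_i^{\ast}=\psi_i^{\ast}(\hat\theta_n)\eps_i^{\ast},\qquad
\psi_i^{\ast}(\theta)=\omega+\alpha x_{i-1}^{\ast},\qquad x_0^{\ast}=x_0 .
\end{equation}
The dependence of these variables on $n$ is left implicit. Define
$\mathcal{L}_n^{\ast}$, $\mathcal{I}_n^{\ast}$ and
$\hat\theta_n^{\ast}=(\hat\omega_n^{\ast},\hat\alpha_n^{\ast})'$ from
$x_0^{\ast},\ldots,x_n^{\ast}$ as in Section~\ref{sec:model}, and let
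\[
\tau_n^{\ast}=\frac{\hat\alpha_n^{\ast}-\hat\alpha_n}
{(\iota_2'\mathcal{I}_n^{\ast}(\hat\theta_n^{\ast})^{-1}\iota_2)^{1/2}} .
\]
The fixed-count bootstrap is this algorithm run with $n=n(T)$.

\section{Bootstrap theory}\label{sec:theory}

\subsection{Validity of the fixed-count bootstrap}

The following is Theorem~4.1 of CRV. We state the last assertion in the almost
sure mode, which implies the convergence in probability stated there.

\begin{theorem}[Fixed-count bootstrap]\label{thm}
Let Assumption~\ref{ass} hold and let $T\to\infty$.
\begin{enumerate}
\item[(i)] For $\kappa>1$,\quad
$\sqrt{T}\,(\hat\theta_{n(T)}^{\ast}-\hat\theta_{n(T)})
\dstar{a.s.}\N(0,\mu_0\Omega^{-1})$.
\item[(ii)] For $\kappa=1$,\quad
$\sqrt{T/\log T}\,(\hat\theta_{n(T)}^{\ast}-\hat\theta_{n(T)})
\dstar{p}\N(0,c_0\Omega^{-1})$.
\item[(iii)] For $0<\kappa<1$,\quad
$\sqrt{T^\kappa}\,(\hat\theta_{n(T)}^{\ast}-\hat\theta_{n(T)})
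\dstar{d}\N(0,\lambda_\kappa^{-1}\Omega^{-1})\mid\lambda_\kappa$.
\end{enumerate}
The limit in (iii) is the random measure equal to $\N(0,r^{-1}\Omega^{-1})$
when $\lambda_\kappa=r$. For every $\kappa>0$,
$\tau_{n(T)}^{\ast}\dstar{a.s.}\N(0,1)$.
\end{theorem}

The proof has two lemmas. Lemma~\ref{lem:stat} is the usual likelihood theory
for a stationary sample. It is written in terms of the pairs $(\eps_i,w_i)$,
where $w_i=v_i/\psi_i(\theta_0)$ is bounded however heavy the tails of $x_i$
are. Lemma~\ref{lem:coupling} places the bootstrap pairs next to a copy of the
true pairs, with average squared distance tending to zero. The likelihood and
the information then transfer by the triangle inequality, and the score by
the orthogonality of martingale differences. This takes the place of
Lemmas~B.4--B.9 of CRV. The remaining two steps are routine and parallel
theirs: we linearize the first-order condition to obtain, along almost every
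data path,
\begin{equation}\label{eq:pathwise}
\sqrt n\,(\hat\theta_n^{\ast}-\hat\theta_n)\overset{d}{\to}\N(0,\Omega^{-1}),
\qquad \tau_n^{\ast}\overset{d}{\to}\N(0,1)
\qquad\text{under }\Prob^{\ast},
\end{equation}
and we then substitute $n=n(T)$ and rescale. The three tail regimes differ
only in this rescaling, which is the one place where \eqref{eq:countlimit} is
used.

\subsection{Validity of percentile inference}

Let
$\hat p_T^{\ast}=\Prob^{\ast}(\hat\alpha_{n(T)}^{\ast}-\hat\alpha_{n(T)}
\leq\hat\alpha_{n(T)}-\alpha_0)$
be the one-sided bootstrap $p$-value, and let $\Phi$ be the standard normal
distribution function. Corollary~4.1 of CRV also follows directly from
\eqref{eq:pathwise}, with no need for a Skorokhod representation. For its
second assertion we use the non-bootstrap result that
$\tau_{n(T)}\overset{d}{\to}\N(0,1)$ under Assumption~\ref{ass}
\citep{CMRV2024,CMRV2025,CMRV2026}. That result is not used for
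Theorem~\ref{thm}.

\begin{corollary}\label{cor}
Under Assumption~\ref{ass}, $\hat p_T^{\ast}-\Phi(\tau_{n(T)})\to0$ a.s.\ as
$T\to\infty$. Consequently $\hat p_T^{\ast}\overset{d}{\to}U[0,1]$.
\end{corollary}

\subsection{Other schemes and non-exponential innovations}

\begin{remark}
The parametric bootstrap is the case $\hat F_n=F$, in which the first
paragraph of the proof of Lemma~\ref{lem:coupling} is unnecessary. Moreover,
Appendix~\ref{app:boot} uses only that the generating value $\hat\theta_n$
belongs to $\Theta$ and converges a.s.\ to $\theta_0$. So \eqref{eq:pathwise}
also holds, under the null, for the bootstrap generated from and centered at
the restricted estimator.
\end{remark}

\begin{remark}
Suppose that the $\eps_i$ are i.i.d.\ and strictly positive with mean one and
variance $\sigma_\eps^2\in(0,\infty)$, and that Assumption~\ref{ass} holds. The
only change in the proof of \eqref{eq:pathwise} is that the score has variance
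$\sigma_\eps^2\Omega$. Hence, whatever the tails of the durations,
\[
\sqrt{n(T)}\,(\hat\theta_{n(T)}^{\ast}-\hat\theta_{n(T)})
\dstar{a.s.}\N(0,\sigma_\eps^2\Omega^{-1}),\qquad
\tau_{n(T)}^{\ast}\dstar{a.s.}\N(0,\sigma_\eps^2).
\]
This settles the bootstrap side of the non-exponential case, which CRV leave
aside. Validity of the resulting inference also requires the matching limit
for $\tau_{n(T)}$, which we do not study.
\end{remark}

\section{Conclusion}\label{sec:concl}

The fixed-count bootstrap theorem follows from the classical limit theorems
for one stationary sample and a contraction bound for one scalar recursion.
Heavy tails do no harm because durations need only be compared in a small
moment, while the weights through which they enter the likelihood ratio are
bounded. The count is a function of the data, so in the bootstrap world it
only sets the sample size and the scale.

\appendix
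\section*{Appendix: Proofs and Auxiliary Results}

\section{The likelihood of a stationary sample}\label{app:stat}

Choose $0<a<b$ with $\Theta\subset B:=[a,b]^2$. For $\theta\in B$ and
$x\geq0$ put
\[
\varphi(\theta,x)=\frac{(1,x)'}{\omega+\alpha x}.
\]
This map takes its values in the compact convex set
$W=\{w\in[0,\infty)^2: 1/b\leq(1,1)w\leq1/a\}$, and $w'\theta\geq a/b$ on
$W\times B$. It is Lipschitz on $B\times[0,\infty)$, since its derivatives in
$\theta$ and $x$ are $-\varphi\varphi'$ and
$(-\alpha,\omega)'/(\omega+\alpha x)^2$, both bounded.

Let $w_i=\varphi(\theta_0,x_{i-1})$. Then
$\psi_i(\theta)=\psi_i(\theta_0)\,w_i'\theta$, $w_i'\theta_0=1$ and
$\Omega=\E[w_iw_i']$. Define
\begin{gather*}
Q_n(\theta)=\frac1n\sum_{i=1}^n\Big(\log(w_i'\theta)+\frac{\eps_i}{w_i'\theta}\Big),
\qquad
J_n(\theta)=\frac1n\sum_{i=1}^n\Big(\frac{2\eps_i}{w_i'\theta}-1\Big)
\frac{w_iw_i'}{(w_i'\theta)^2},\\
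S_n=\frac1{\sqrt n}\sum_{i=1}^n(\eps_i-1)w_i .
\end{gather*}
The function $Q_n$ differs from $-\mathcal{L}_n/n$ by a term free of $\theta$.
Hence
\begin{equation}\label{eq:identities}
\hat\theta_n\text{ minimizes }Q_n\text{ on }\Theta,\qquad
\nabla Q_n(\theta_0)=-S_n/\sqrt n,\qquad
\nabla^2Q_n=J_n=\mathcal{I}_n/n .
\end{equation}
In each of the three sums the summand is $h(\eps_i,w_i,\theta)$, where
$h(e,w,\theta)=h_0(w,\theta)+e\,h_1(w,\theta)$ and $h_0,h_1$ are smooth on a
neighborhood of $W\times B$. They are thus bounded and Lipschitz on
$W\times B$, so that, for $e,\bar e\geq0$,
\begin{equation}\label{eq:lip}
\|h(\bar e,\bar w,\bar\theta)-h(e,w,\theta)\|
\leq C\big\{|\bar e-e|+(1+e)(\|\bar w-w\|+\|\bar\theta-\theta\|)\big\}.
\end{equation}

\begin{lemma}\label{lem:stat}
Under Assumption~\ref{ass}, the functions $Q=\E[Q_1]$ and $J=\E[J_1]$ are
continuous on $B$, $\theta_0$ is the unique minimizer of $Q$, and
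$J(\theta_0)=\Omega$. As $n\to\infty$,
\[
\sup_{B}\big(|Q_n-Q|+\|J_n-J\|\big)\overset{a.s.}{\to}0,\qquad
\hat\theta_n\overset{a.s.}{\to}\theta_0,\qquad
S_n\overset{d}{\to}\N(0,\Omega).
\]
\end{lemma}

\noindent\textsc{Proof:}
By \eqref{eq:lip}, $Q$ and $J$ are Lipschitz, and $Q_n$ and $J_n$ have
Lipschitz constant $C(1+n^{-1}\sum_{i=1}^n\eps_i)$, which is a.s.\ bounded in
$n$. The ergodic theorem gives a.s.\ convergence on a countable dense subset
of $B$, and therefore uniformly on $B$.

As $\eps_i$ has mean one and is independent of $w_i$, we have
$J(\theta_0)=\Omega$ and $Q(\theta)=\E[\log(w_i'\theta)+1/(w_i'\theta)]$. Now
$\log r+1/r\geq1$, with equality only at $r=1$. So $Q(\theta)\geq1=Q(\theta_0)$,
with equality only if $w_i'(\theta-\theta_0)=0$ a.s., which forces
$\theta=\theta_0$ because $\Omega$ is positive definite. Since
\begin{equation}\label{eq:wald}
0\leq Q(\hat\theta_n)-Q(\theta_0)\leq2\sup_B|Q_n-Q|,
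\end{equation}
compactness and continuity give $\hat\theta_n\to\theta_0$ a.s.

Finally, a stationary ergodic martingale difference sequence with finite
variance obeys the central limit theorem \citep{Bill1961}. Apply this to
$c'w_i(\eps_i-1)$, which has variance $c'\Omega c$, for each
$c\in\mathbb{R}^2$. \hfill$\square$

\section{Bootstrap theory}\label{app:boot}

\subsection{The coupling}

Let $F_n$ be the empirical distribution function of $\eps_1,\ldots,\eps_n$.
With probability one,
\begin{equation}\label{eq:path}
\hat\theta_n\to\theta_0,\qquad \sup_y|F_n(y)-F(y)|\to0,\qquad
\frac1n\sum_{i=1}^n\eps_i^k\to\E[\eps_1^k]\quad(k=1,2).
\end{equation}
\emph{Fix a data path on which \eqref{eq:path} holds.} Then $x_0$,
$\hat\theta_n$ and $\hat F_n$ are non-random.

Let $\{U_i\}_{i\in\mathbb{Z}}$ be i.i.d.\ uniform on $(0,1)$ under
$\Prob^{\ast}$. Using quantile functions, set
\[
\eps_i^{\ast}=\hat F_n^{-1}(U_i),\qquad \eps_i^{\dagger}=F^{-1}(U_i).
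\]
Generate $x_i^{\ast}$ by \eqref{eq:boot}, and $x_i^{\dagger}$ by
\eqref{eq:series} with $\eps^{\dagger}$ in place of $\eps$. Put
$w_i^{\ast}=\varphi(\hat\theta_n,x_{i-1}^{\ast})$ and
$w_i^{\dagger}=\varphi(\theta_0,x_{i-1}^{\dagger})$. The starred sample has
the bootstrap law, while the daggered sample has exactly the law of the true
process. Both $x_{i-1}^{\ast}$ and $x_{i-1}^{\dagger}$ are functions of
$\{U_j\}_{j<i}$, and so are independent of $(\eps_i^{\ast},\eps_i^{\dagger})$.

\begin{lemma}\label{lem:coupling}
Let $D_i=|\eps_i^{\ast}-\eps_i^{\dagger}|
+(1+\eps_i^{\dagger})\|w_i^{\ast}-w_i^{\dagger}\|$. Under
Assumption~\ref{ass}, on every path satisfying \eqref{eq:path},
\[
\Delta_n:=\frac1n\sum_{i=1}^n\E^{\ast}[D_i^2]\to0 .
\]
\end{lemma}

\noindent\textsc{Proof:}
\emph{Innovations.} We have $\hat\eps_i=\eps_i/(w_i'\hat\theta_n)$ and
$|w_i'\hat\theta_n-1|\leq C\|\hat\theta_n-\theta_0\|$ for all $i$. Hence the
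mean of the residuals tends to one, and
$\delta_n:=\max_{i\leq n}|\tilde\eps_i/\eps_i-1|\to0$. Order statistics
inherit this bound, so $|\hat F_n^{-1}-F_n^{-1}|\leq\delta_nF_n^{-1}$ for
large $n$. By \eqref{eq:path}, $F_n^{-1}\to F^{-1}$ almost everywhere on
$(0,1)$ and $\int_0^1(F_n^{-1})^2=n^{-1}\sum_{i=1}^n\eps_i^2\to\int_0^1(F^{-1})^2$.
Almost everywhere convergence together with convergence of the norms implies
convergence in $L^2$ (Riesz's theorem). Thus
\[
\eta_n:=\E^{\ast}[(\eps_1^{\ast}-\eps_1^{\dagger})^2]
=\int_0^1(\hat F_n^{-1}-F^{-1})^2\to0,
\quad\text{and so}\quad
\gamma_n:=\E^{\ast}\big[\|\eps_1^{\ast}\hat\theta_n-\eps_1^{\dagger}\theta_0\|^s\big]\to0 .
\]

\emph{Durations.} Subtracting the two recursions gives
\[
x_i^{\ast}-x_i^{\dagger}
=\hat\alpha_n\eps_i^{\ast}(x_{i-1}^{\ast}-x_{i-1}^{\dagger})
+(1,x_{i-1}^{\dagger})(\eps_i^{\ast}\hat\theta_n-\eps_i^{\dagger}\theta_0).
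\]
Let $d_i=\E^{\ast}[|x_i^{\ast}-x_i^{\dagger}|^s]$, and note that $d_0$ is
finite and free of $n$. By \eqref{eq:rho} and subadditivity of $t\mapsto t^s$,
$\E^{\ast}[(\hat\alpha_n\eps_i^{\ast})^s]\leq\rho+\gamma_n$. Subadditivity,
independence and $\E[x_1^s]<\infty$ then yield
\begin{equation}\label{eq:contraction}
d_i\leq(\rho+\gamma_n)\,d_{i-1}+C\gamma_n .
\end{equation}
Summing over $i$, we obtain, once $\rho+\gamma_n<1$,
\[
\frac1n\sum_{i=1}^nd_{i-1}\leq\frac{d_0/n+C\gamma_n}{1-\rho-\gamma_n}\to0 .
\]

\emph{Weights.} Since $\varphi$ is bounded and Lipschitz, and
$\min(1,t^2)\leq t^s$ for $t\geq0$,
\[
\|w_i^{\ast}-w_i^{\dagger}\|^2
\leq C\big(\|\hat\theta_n-\theta_0\|^2+|x_{i-1}^{\ast}-x_{i-1}^{\dagger}|^s\big).
\]
As $\eps_i^{\dagger}$ is square integrable and independent of
$(w_i^{\ast},w_i^{\dagger})$, it follows that
$\E^{\ast}[D_i^2]\leq C(\eta_n+\|\hat\theta_n-\theta_0\|^2+d_{i-1})$.
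Averaging over $i$ completes the proof. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm}}

Keep the path fixed. Let $Q_n^{\ast},J_n^{\ast},S_n^{\ast}$ and
$Q_n^{\dagger},J_n^{\dagger},S_n^{\dagger}$ be the sums of
Appendix~\ref{app:stat} formed from $(\eps_i^{\ast},w_i^{\ast})$ and
$(\eps_i^{\dagger},w_i^{\dagger})$, respectively. Because
$\psi_i^{\ast}(\theta)=\psi_i^{\ast}(\hat\theta_n)\,w_i^{\ast\prime}\theta$,
the relations \eqref{eq:identities} hold for the starred quantities, with
$\hat\theta_n$ in the role of $\theta_0$.

\medskip
\emph{Transfer from the copy.} By \eqref{eq:lip}, the $i$th starred and
daggered summands differ by at most $CD_i$, uniformly in $\theta\in B$. Hence
\[
\E^{\ast}\Big[\sup_B\big(|Q_n^{\ast}-Q_n^{\dagger}|
+\|J_n^{\ast}-J_n^{\dagger}\|\big)\Big]\leq C\Delta_n^{1/2}.
\]
Since $\E^{\ast}[\eps_i^{\ast}]=\E^{\ast}[\eps_i^{\dagger}]=1$, the vectors
$(\eps_i^{\ast}-1)w_i^{\ast}-(\eps_i^{\dagger}-1)w_i^{\dagger}$ are martingale
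differences with respect to $\sigma(U_j:j\leq i)$. They are therefore
orthogonal, and
\[
\E^{\ast}\big[\|S_n^{\ast}-S_n^{\dagger}\|^2\big]\leq C\Delta_n .
\]
Lemma~\ref{lem:stat} applies to the daggered sample. With
Lemma~\ref{lem:coupling} it gives, under $\Prob^{\ast}$,
\begin{equation}\label{eq:transfer}
\sup_B\big(|Q_n^{\ast}-Q|+\|J_n^{\ast}-J\|\big)\overset{p}{\to}0,\qquad
S_n^{\ast}\overset{d}{\to}\N(0,\Omega).
\end{equation}

\emph{Linearization.} Inequality \eqref{eq:wald} holds with
$(\hat\theta_n^{\ast},Q_n^{\ast})$ in place of $(\hat\theta_n,Q_n)$, so
$\hat\theta_n^{\ast}\to\theta_0$ in $\Prob^{\ast}$-probability. With
probability tending to one, $\hat\theta_n^{\ast}$ is then interior to
$\Theta$, in which case $\nabla Q_n^{\ast}(\hat\theta_n^{\ast})=0$ and
\[
S_n^{\ast}=\bar J_n\,\sqrt n\,(\hat\theta_n^{\ast}-\hat\theta_n),\qquad
\bar J_n:=\int_0^1J_n^{\ast}\big(\hat\theta_n+t(\hat\theta_n^{\ast}-\hat\theta_n)\big)\,dt .
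\]
The segment of integration lies in $B$ and shrinks to $\theta_0$. By
\eqref{eq:transfer} and continuity of $J$, both $\bar J_n$ and
$J_n^{\ast}(\hat\theta_n^{\ast})=\mathcal{I}_n^{\ast}(\hat\theta_n^{\ast})/n$
tend to $\Omega$ in $\Prob^{\ast}$-probability. Slutsky's lemma now gives both
limits in \eqref{eq:pathwise}.

\medskip
\emph{The random count.} On the fixed path $n(T)$ is a non-random function
tending to infinity, so \eqref{eq:pathwise} holds along $n=n(T)$. Almost every
path is covered. This proves the assertion about $\tau_{n(T)}^{\ast}$, and it
shows that the conditional law $\nu_T$ of
$\sqrt{n(T)}(\hat\theta_{n(T)}^{\ast}-\hat\theta_{n(T)})$ converges a.s.\ to
the non-random law $\nu=\N(0,\Omega^{-1})$.

For a law $m$ on $\mathbb{R}^2$ and $r>0$, let $\Psi(m,r)$ be the law of
$Y/\sqrt r$ when $Y\sim m$. The map $\Psi$ is jointly continuous by Slutsky's
lemma. Since $n(T)$ is fixed given the data, the conditional law of
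$\sqrt{g_\kappa(T)}(\hat\theta_{n(T)}^{\ast}-\hat\theta_{n(T)})$ is
\[
\Psi\big(\nu_T,\ n(T)/g_\kappa(T)\big).
\]
The first argument has a constant a.s.\ limit, so the pair of arguments
converges in the same mode as the second does in \eqref{eq:countlimit}. As
$\Psi(\nu,r)=\N(0,r^{-1}\Omega^{-1})$, the continuous mapping theorem yields
(i), (ii) and (iii). \hfill$\square$

\subsection{Proof of Corollary~\ref{cor}}

Put $V=\iota_2'\Omega^{-1}\iota_2$ and
$Z_n=\sqrt{n/V}\,(\hat\alpha_n-\alpha_0)$. By \eqref{eq:pathwise}, the
conditional distribution function of
$\sqrt{n/V}\,(\hat\alpha_n^{\ast}-\hat\alpha_n)$ converges a.s.\ to $\Phi$, and
the convergence is uniform because $\Phi$ is continuous. Hence
$\hat p_T^{\ast}-\Phi(Z_{n(T)})\to0$ a.s. Lemma~\ref{lem:stat} gives
$\mathcal{I}_n(\hat\theta_n)/n\to\Omega$ a.s., so eventually $\tau_n=r_nZ_n$
with $r_n\to1$ a.s. Since $\sup_z|\Phi(rz)-\Phi(z)|\to0$ as $r\to1$, the first
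assertion follows. The second then follows from
$\tau_{n(T)}\overset{d}{\to}\N(0,1)$. \hfill$\square$

\end{document}
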